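# A thermodynamic converse for the bits-per-joule neuron: Bounding interpulse-interval information over finite-state Markov neurons

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Calculations of a neuron's bits per joule usually start from a chosen likelihood for the interpulse interval (IPI), so they cannot exclude a better neuron. Here the neuron is optimized too. A neuron is any finite-state Markov device with microscopically reversible subthreshold transitions. Its input is held during each IPI and affects the pulse-and-reset rates only through an overall speed. Memory across pulses, feedback, and arbitrary input dependence of the subthreshold rates are allowed.

Let Σ be the subthreshold entropy production per pulse, in units of $k_B$, and let $B=\Sigma/2+\ln(1+\Sigma)+4$. We prove that the entropy of the log IPI, given the input and all earlier IPIs, averages at least $\frac12\ln(2\pi e/B)$. For one IPI at fixed input, $B$ also bounds the Fisher information about the time scale.

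Now let the remaining energy costs be constant, linear, inverse and logarithmic in the IPI. At a fixed budget for these costs, the capacity for large Σ is $H+\frac12\ln(\Sigma/4\pi e)+O(\Sigma^{-1}\ln\Sigma)$ nats per pulse, where $H$ is the maximum entropy of the log IPI. When thermal energy is small against these costs, one scalar equation gives the optimal bits per joule with vanishing relative error. A drifted integrate-and-fire neuron attains this optimum. Every neuron within $o(1)$ nats per pulse of it has, asymptotically, an inverse Gaussian likelihood and a generalized inverse Gaussian output.

## I. INTRODUCTION

Energy-constrained optimization gives quantitative predictions about neural codes [1–5]. Levy, Berger and Sungkar [1] infer an IPI likelihood by the maximum entropy method and match it to an integrate-and-fire neuron. They then compute the bits/J of that neuron, which has an inverse Gaussian (IG) likelihood and a log-uniform prior. One of their aims is to find the physical limits on neuron-like devices. Such a limit requires a converse, i.e., a proof that no other mechanism does better with the same energy. In [1], as in [3–5], modeling choices fix the family of likelihoods before any information is computed.

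Stochastic thermodynamics supplies statements that do not depend on the mechanism. The thermodynamic uncertainty relation [6] and its versions for hitting and waiting times [7–10] say that a small relative variance $v$ costs about $2/v$ units of entropy production.

A floor on variance, however, does not limit information. An IPI law made of several very narrow peaks has a large variance and arbitrarily small entropy. Likewise, a neuron with memory might produce variable IPIs that are nearly predictable from their predecessors. Either device would transmit at a rate that no variance bound controls.

Here we show that, for the Markov neurons defined below, neither strategy gains anything at leading order. The main tool is a pointwise inequality for the curvature of a log hitting-time density. Its constants do not depend on the number of states or on the rates. It leads to a floor on the noise entropy of a whole pulse train, and from there to the optimal bits/J. REMARKS A credits the earlier ideas that we use.

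## II. ASSUMPTIONS, NOTATION, AND OUTLINE OF THE RESULTS

*A0 (the device).* The neuron has finitely many states. At input λ it makes a silent transition $x\to y$ at rate $\gamma(\lambda)w^\lambda_{xy}$. It emits a pulse while moving from $x$ to $y$ (possibly $y=x$) at rate $\gamma(\lambda)r_{xy}$. The speed $\gamma>0$ and the rates $w^\lambda$ are arbitrary measurable functions of λ. For every λ, a pulse can be reached from every state. The nonzero $w^\lambda_{xy}$ lie between two positive constants, which serve only to keep expectations finite.

*A1 (microscopic reversibility).* $w^\lambda_{xy}>0$ if and only if $w^\lambda_{yx}>0$. A silent transition releases heat $\vartheta\ln(w^\lambda_{xy}/w^\lambda_{yx})$, where ϑ is $k_B$ times the temperature. Pulse transitions may be one-way.

*A2 (the input).* We observe IPIs $T_1,\dots,T_n$. During the $k$th, the input holds a value $\Lambda_k$ that is a function of a message $M$ and of $T_1,\dots,T_{k-1}$. The initial state is independent of $M$.

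The state may describe voltage, leak, channel gating and adaptation, and a pulse need not erase it. We call a neuron *synapse-driven* if $w^\lambda$ does not depend on λ and $\gamma(\lambda)\propto\lambda$. In that case the input only sets the time scale, as in [1].

**TABLE 1** Notation (all information is in nats)

| Symbol | Meaning |
|---|---|
| $\langle Y\rangle$ | per-pulse average, $n^{-1}\sum_k E[Y_k]$ |
| $\kappa_x,\ R_{xy}$ | $\sum_y r_{xy}$, and the reset kernel $r_{xy}/\kappa_x$ |
| $X_k,\ Z_k$ | states at the start and just before the end of the $k$th IPI |
| $Q_k$ | silent heat of the $k$th IPI, in units of ϑ |
| $\pi_x$ | $\langle\gamma(\Lambda)\times$ time spent in $x$ during the IPI$\rangle$ |
| $\mathcal F_k$ | the information in $M,T_1,\dots,T_k$ |
| $f_k$ | density of $T_k$ given $\mathcal F_{k-1}$ |
| $\mathcal I$ | $I(M;T_1,\dots,T_n)/n$ |

*Dissipation.* The subthreshold entropy production per pulse is
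$$\Sigma:=\max\{0,\ \langle Q+\ln\pi(X)-\ln\pi(Z)\rangle\}.\tag{1}$$
For stationary firing at fixed input,
$$\Sigma=\sum_{x\ne y}\pi_xw_{xy}\ln\frac{\pi_xw_{xy}}{\pi_yw_{yx}}.$$
This is the usual entropy production per pulse with the pulse transitions left out. The pulse and the reset are therefore free as far as Σ is concerned.

*Noise.* For an IPI density $f$, put
$$h[f]:=-E\ln(Tf(T)),\qquad J[f]:=E\big[(1+Tf'(T)/f(T))^2\big].$$
These are the differential entropy and the location Fisher information of $\ln T$. Neither changes when time is rescaled. For one IPI of a synapse-driven neuron, $J$ is the Fisher information about $\ln\lambda$. Write
$$\bar h:=\langle h[f_k]\rangle,\qquad \bar J:=\langle J[f_k]\rangle,\qquad B(\sigma):=\sigma/2+\ln(1+\sigma)+4 .$$

Outline of the results, all under *A0–A2*:

(*a*) $\bar h\ge\frac12\ln(2\pi e/B(\Sigma))$ for every $n$, and the leading term for large Σ is sharp (Theorem 1, Lemma 3).

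(*b*) For the timing costs listed in [1], this fixes the bits per pulse at large Σ and the bits/J at small ϑ (Theorems 2 and 3).

(*c*) In the latter limit, optimality forces the forms of the likelihood and of the output distribution (Theorem 4).

(*d*) For one IPI of a synapse-driven neuron with a bounded input range, the log-uniform prior and an integrate-and-fire neuron are jointly optimal as $\Sigma\to\infty$ (Theorem 5).

## III. DISSIPATION LIMITS THE CURVATURE OF A LOG LIKELIHOOD

In this section the input is fixed, $\gamma=1$, and one IPI starts from a law μ. Discard the states that cannot be reached silently from the support of μ. Let $L$ have off-diagonal entries $w_{xy}$ and row sums $-\kappa_x$.

By *A1*, $L$ is block diagonal with irreducible blocks. Hence the row vector $p_u:=\mu e^{uL}$ and the column vector $g_u:=e^{uL}\kappa$ are strictly positive for $u>0$. The IPI density is $f(t)=p_ug_{t-u}$ for any $u\in[0,t]$. Put $\ell:=\ln f$.

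Fix $t$ and condition on $T=t$, writing $E_t$ for the conditional expectation. At time $u\in(0,t)$, the state probabilities and the mean jump rates are
$$\rho_x(u)=\frac{p_u(x)g_{t-u}(x)}{f(t)},\qquad \phi_{xy}(u)=\frac{p_u(x)w_{xy}g_{t-u}(y)}{f(t)} .$$
With a dot for $d/du$,
$$\dot\rho_x=\sum_{y\neq x}(\phi_{yx}-\phi_{xy}).\tag{2}$$
The conditioned process dissipates at the rate
$$S(u):=\sum_{x\ne y}\phi_{xy}\ln(\phi_{xy}/\phi_{yx})\ge0.$$

*Lemma 1.* For $0<a<b<t$,
$$-2(b-a)^2\ell''(t)\le\int_a^bS(u)\,du .$$

*Proof*: Define
$$\alpha_x:=\frac{(Lg_{t-u})(x)}{g_{t-u}(x)},\qquad \alpha^*_x:=\frac{(p_uL)(x)}{p_u(x)},$$
and write $\rho(\cdot)$ for a mean under ρ. Differentiating $f$ gives $\rho(\alpha)=\rho(\alpha^*)=\ell'(t)$ and $\rho(\alpha\alpha^*)=f''(t)/f(t)$.

Let $v(u):=\rho(\alpha^2)-\ell'(t)^2\ge0$. Since $\dot\rho_x=\rho_x(\alpha_x^*-\alpha_x)$, equation (2) gives
$$\ell''-v=\sum_x\alpha_x\dot\rho_x=\sum_{x<y}(\phi_{xy}-\phi_{yx})(\alpha_y-\alpha_x).$$
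Next, differentiate $\rho(\alpha^2)=f^{-1}\sum_xp_u(x)(Lg_{t-u})(x)^2/g_{t-u}(x)$:
$$\dot v=\frac1f\sum_{x,y}p_u(x)L_{xy}g_{t-u}(y)(\alpha_y^2-2\alpha_x\alpha_y+\alpha_x^2)=\sum_{x<y}(\phi_{xy}+\phi_{yx})(\alpha_y-\alpha_x)^2 .$$
The Cauchy–Schwarz inequality and $2(y-z)^2/(y+z)\le(y-z)\ln(y/z)$ now give
$$(v-\ell'')^2\le\tfrac12S\,\dot v.$$

If $\ell''(t)\ge0$, the lemma is trivial. Otherwise $c:=-\ell''(t)$ is positive and does not depend on $u$. Then
$$(b-a)^2\le\Big(\int_a^b\frac{\sqrt{S\dot v/2}}{v+c}\,du\Big)^2\le\frac12\int_a^bS\,du\int_a^b\frac{\dot v\,du}{(v+c)^2}\le\frac1{2c}\int_a^bS\,du.\qquad∎$$

The integral of $S$ includes the entropy changes caused by the conditioning, and these can diverge at the two ends of the IPI. The next lemma removes the ends and controls what remains by running them backward.

*Lemma 2.* Let $V\ge0$ be a vector that is positive on the support of μ. Let ν be a probability vector that is positive wherever κ is. Define
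$$f_1(s):=\mu e^{sL}V,\qquad f_2(s):=\nu e^{sL}\kappa,\qquad W:=Q+\ln\frac{\mu(X)}{V(X)}+\ln\frac{\kappa(Z)}{\nu(Z)} .$$
Then, for $0<s<t$,
$$\int_{s/2}^{t-s/2}S\,du\le E_tW+\ln\frac{f_1(s)}{f(t)}+\ln\frac{f_2(s)}{f(t)}+2(t-s)\ell'(t).$$

*Proof*: Put $a=s/2$, $b=t-a$ and $\psi_u:=\ln(g_{t-u}/p_u)$. Let $X(u)$ be the state at time $u$, and $Q[u,u']$ the silent heat between two times. We have
$$\ln\frac{\phi_{xy}}{\phi_{yx}}=\ln\frac{w_{xy}}{w_{yx}}+\psi_u(y)-\psi_u(x),\qquad \dot\psi_u=-\alpha-\alpha^*.$$
By (2), $\frac{d}{du}\rho(\psi_u)=\sum_{x\neq y}\phi_{xy}(\psi_u(y)-\psi_u(x))-2\ell'(t)$. Therefore
$$\int_a^bS\,du=E_t\big[Q[a,b]+\psi_b(X(b))-\psi_a(X(a))\big]+2(b-a)\ell'(t).\tag{3}$$

Give a silent path the weight $\exp(\int L_{X(u)X(u)}du)$ times the product of its jump rates. The paths of duration $a$ from $x$ to $y$ have total weight $(e^{aL})_{xy}$. Multiplying a path's weight by $e^{-Q}$ gives the weight of the reversed path, so the same sum with the factor $e^{-Q}$ is $(e^{aL})_{yx}$. Consequently,
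$$E_t\Big[e^{-Q[0,a]-\psi_a(X(a))}\frac{V(X)}{\mu(X)}\Big]\le\frac1{f(t)}\sum_{x,y}p_a(y)(e^{aL})_{yx}V(x)=\frac{f_1(s)}{f(t)},$$
$$E_t\Big[e^{-Q[b,t]+\psi_b(X(b))}\frac{\nu(Z)}{\kappa(Z)}\Big]\le\frac1{f(t)}\sum_{y,z}\nu(z)(e^{aL})_{zy}g_a(y)=\frac{f_2(s)}{f(t)} .$$
Apply Jensen's inequality to each line. This gives upper bounds on $-E_t\psi_a(X(a))$ and $E_t\psi_b(X(b))$. Insert them in (3); the three pieces of heat add up to $Q$. ∎

*Corollary (the curvature inequality).* For every $t>0$ and $0<\delta<1$,
$$-2(1-\delta)^2t^2\ell''(t)-2(1-\delta)t\ell'(t)\le E_tW+\ln\frac{f_1(\delta t)}{f(t)}+\ln\frac{f_2(\delta t)}{f(t)},\tag{4}$$
where ν may be chosen separately for each $t$. The mean of the left side under $f$ is at least $2(1-2\delta)J[f]$.

*Proof*: Inequality (4) combines the two lemmas at $s=\delta t$.

Because $f$ is analytic, $t\ell'$ and $t^2\ell''$ are bounded near zero. By the Perron–Frobenius theorem applied to each block, $\ell'$ and $\ell''$ are bounded at infinity, where $f$ decays exponentially. Integration by parts then gives $\int tf'=-1$ and $\int t^2f''=2$.

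It follows that $E[T\ell'(T)]=-1$ and $E[T^2\ell''(T)]=1-J$. The mean of the left side of (4) is thus $2(1-\delta)^2J+2\delta(1-\delta)$, which is at least $2(1-2\delta)J$. ∎

## IV. THE NOISE FLOOR OF A PULSE TRAIN

*Theorem 1 (noise floor).* Assume *A0–A2*. For every $n$,

(i) $\bar h\ge\dfrac12\ln\dfrac{2\pi e}{B(\Sigma)}$;

(ii) $\bar J\le B\big(\Sigma+\max\{0,\bar h-\tfrac32\}\big)$.

Moreover,

(iii) for a single IPI at fixed input, with any initial law, $J[f]\le B(\Sigma)$.

*Proof*: Since $B(\sigma)\le4(1+\sigma)$, we have $B(\sigma)-\ln B(\sigma)\ge\sigma/2+4-\ln4$. The function $y-\ln y$ increases for $y\ge1$. Thus, for $\sigma\ge0$,
$$y\ge1\ \text{ and }\ y-\ln y\le\sigma/2+2.6\quad\Longrightarrow\quad y\le B(\sigma).\tag{5}$$
Let $\bar\mu$ and $\bar\nu$ be the laws of $X_k$ and $Z_k$ averaged over $k$. Then $\bar\nu_x=\pi_x\kappa_x$. Throughout, take $V=\bar\mu/\pi$, with $V=0$ where $\pi=0$.

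*Part (iii).* Take $\nu=\bar\nu$. Then $EW\le\Sigma$, and both $f_1$ and $f_2$ integrate to one. By Jensen's inequality, each logarithm in (4) has mean at most $\ln(1/\delta)$. Hence
$$2(1-2\delta)J\le\Sigma+2\ln(1/\delta).$$
If $J>1$, the choice $\delta=1/(2J)$ gives $J-\ln J\le\Sigma/2+1+\ln2$, and (5) applies. If $J\le1$, there is nothing to prove.

*Part (ii).* Condition on $\mathcal F_{k-1}$. This fixes $\Lambda_k$ and the conditional law $\mu_k$ of $X_k$. Rescale time so that $\gamma(\Lambda_k)=1$.

Let $\nu_k$ be the law of $Z_k$ given $\mathcal F_k$, and use its value at $T_k=t$ as ν in (4). Now $f_2$ depends on $t$, but for each $t$ it is a probability density. Put $m_k:=\int_0^\infty f_1(s)\,ds$. Then $\langle m\rangle=\sum_x\pi_xV_x=1$.

For $0<\delta<\eta<1$, the inequality $\ln y\le y-1$ gives
$$\ln\frac{f_1(\delta t)}{f(t)}\le\ln\frac1\delta+\frac{\delta f_1(\delta t)}{f(t)}-1,\qquad \ln\frac{f_2(\delta t)}{f(t)}\le-\ln(\eta tf(t))+\eta tf_2(\delta t)-1 .$$
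Average over δ uniform on $(0,\eta)$ and integrate against $f(t)\,dt$. The first bound contributes $\ln(1/\eta)+m_k$. The second contributes at most $\ln(1/\eta)+h[f_k]$. Averaging (4) over $\mathcal F_{k-1}$ and $k$ therefore yields
$$2(1-\eta)\bar J\le\langle W\rangle+1+\bar h+2\ln(1/\eta).\tag{6}$$
Here $\bar h$ is finite, because in rescaled time *A0* gives the $f_k$ a uniform upper bound and uniformly exponential tails.

It remains to bound $\langle W\rangle$. With $D$ denoting relative entropy, the definition of $W$ gives
$$\langle W\rangle\le\Sigma+\langle D(\mu_k\|\bar\mu)\rangle-\langle D(\nu_k\|\bar\nu)\rangle .$$
Since $\bar\mu$ is the average of the $\mu_k$, replacing it by any other law can only increase the first divergence term. Replace it by $\mu':=\frac12(\mu_1+\bar\nu R)$, noting that $\mu_1$ is not random by *A2*.

Clearly $D(\mu_1\|\mu')\le\ln2$. Also $\mu_{k+1}=\nu_kR$, so data processing gives
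$$D(\mu_{k+1}\|\mu')\le\ln2+D(\nu_kR\|\bar\nu R)\le\ln2+D(\nu_k\|\bar\nu).$$
Summing over $k$ shows that $\langle W\rangle\le\Sigma+\ln2$.

If $\bar J>1$, put $\eta=1/\bar J$ in (6):
$$\bar J-\ln\bar J\le\tfrac12(\Sigma+\bar h+3+\ln2)\le\tfrac12\big(\Sigma+\max\{0,\bar h-\tfrac32\}\big)+2.6 .$$
Now (5) gives (ii).

*Part (i).* If $\bar h>3/2$, the claim is immediate, since $\frac12\ln(2\pi e)<3/2$ and $B\ge1$. Otherwise (ii) gives $\bar J\le B(\Sigma)$. Stam's inequality [11] states that $h\ge\frac12\ln(2\pi e/J)$ for a density on the line. Apply it to each conditional law of $\ln T_k$ and use Jensen's inequality. ∎

The bound on $\langle W\rangle$ explains why memory does not help. Whatever the record reveals about the state at the start of one IPI, it already revealed at the end of the previous one, and the two terms enter with opposite signs.

## V. AN INTEGRATE-AND-FIRE NEURON THAT REACHES THE FLOOR

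*LADDER NEURON DEFINED*: Given $\sigma\ge4$, take an integer $m\ge\sigma^2$ and put $A=\sigma/(m-1)$. The states are $1,\dots,m$, with silent rates
$$w_{x,x+1}=\frac1{1-e^{-A}},\qquad w_{x+1,x}=\frac{e^{-A}}{1-e^{-A}} .$$
The neuron starts in state 1. Its only pulse transition is $m\to1$, with $r_{m1}=1$, and its speed is $\gamma(\lambda)=m\lambda$.

This is a synapse-driven random walk with drift, threshold and full reset. It is a lattice version of the Gerstein–Mandelbrot neuron [12] used in [1].

*Lemma 3.* The ladder neuron has $\Sigma=\sigma$. Its IPIs are $T_k=U_k/\Lambda_k$, where the $U_k$ are independent, identically distributed, and independent of $M$. They satisfy $EU=1$ and
$$E[1/U]=1+O(1/\sigma),\qquad E\ln U=O(1/\sigma),\qquad h(\ln U)\le\tfrac12\ln\frac{4\pi e}{\sigma}+O(1/\sigma).$$

*Proof*: See APPENDIX A. ∎

By Stam's inequality, the ladder also has $J\ge\sigma/2-O(1)$. Thus the coefficient $\frac12$ of Σ in $B$ cannot be lowered in any part of Theorem 1.

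## VI. THE NOISE FLOOR FIXES THE BITS PER PULSE AND THE BITS/J

*Timing costs.* Following the list of costs in [1], charge an IPI of duration $t$ the energy
$$\mathcal C(t)=\mathcal E_0+a_1t+a_2/t+a_3\ln t,\qquad a_1,a_2>0,\qquad \mathcal C_{\min}:=\min_t\mathcal C(t)>0 .$$
The cost of the pulse itself is included in $\mathcal E_0$. The synaptic cost of [1] is replaced by the dissipation $\vartheta\Sigma$.

For $\beta>0$, define the generalized inverse Gaussian (GIG) density
$$q_\beta(t):=\frac{e^{-\beta\mathcal C(t)}}{t\,\Phi(\beta)},\qquad \Phi(\beta)=2e^{-\beta\mathcal E_0}(a_1/a_2)^{\beta a_3/2}K_{\beta a_3}\big(2\beta\sqrt{a_1a_2}\big),$$
where $K$ is the modified Bessel function of the second kind.

As β increases, the mean cost under $q_\beta$ decreases smoothly from ∞ to $\mathcal C_{\min}$. A budget $\bar{\mathcal C}>\mathcal C_{\min}$ therefore selects one β. The value $H:=h[q_\beta]=\beta\bar{\mathcal C}+\ln\Phi(\beta)$ is Jaynes' maximum entropy of $\ln T$ at that budget.

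Let $\mathcal D_\beta\ge0$ be $1/n$ times the relative entropy of $(T_1,\dots,T_n)$ from $n$ independent draws of $q_\beta$. When $\langle\mathcal C(T)\rangle$ is finite, the chain rule gives
$$\mathcal I+\mathcal D_\beta=\langle D(f_k\|q_\beta)\rangle=\beta\langle\mathcal C(T)\rangle+\ln\Phi(\beta)-\bar h.\tag{7}$$

*Theorem 2 (bits per pulse).* Fix $\mathcal C$ and $\bar{\mathcal C}>\mathcal C_{\min}$. Let $\mathrm{Cap}(\sigma)$ be the supremum of $\mathcal I$ over all neurons, inputs and $n$ that obey *A0–A2*, $\Sigma\le\sigma$ and $\langle\mathcal C(T)\rangle\le\bar{\mathcal C}$. Then
$$H+\frac12\ln\frac{\sigma}{4\pi e}-O(1/\sigma)\ \le\ \mathrm{Cap}(\sigma)\ \le\ H+\frac12\ln\frac{B(\sigma)}{2\pi e}.$$
The upper bound holds for all $\sigma\ge0$, and the lower bound holds as $\sigma\to\infty$. The gap between them is $O(\sigma^{-1}\ln\sigma)$.

*Proof*: The upper bound is (7) combined with Theorem 1(i).

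For the lower bound, use the ladder neuron with independent inputs satisfying $1/\Lambda\sim q_{\beta'}$. Adding an independent variable cannot decrease entropy, so Lemma 3 gives
$$\mathcal I\ge h[q_{\beta'}]+\tfrac12\ln\frac\sigma{4\pi e}-O(1/\sigma),\qquad E\,\mathcal C(T)\le E_{q_{\beta'}}\mathcal C+O(1/\sigma).\tag{8}$$
These estimates are uniform for $\beta'$ bounded away from zero. Indeed, $1/t$ is at most a constant times $\mathcal C(t)$, so $E\Lambda$ stays bounded.

Take $\beta'=\beta+K_0/\sigma$ with $K_0$ a large constant. The mean cost has a strictly negative derivative in β, so the budget is met. Also $h[q_{\beta'}]=H-O(1/\sigma)$. ∎

Thus, at a fixed timing budget and large Σ, each further bit per pulse multiplies the minimum dissipation by four.

*Corollary (estimation).* Under the constraints of Theorem 2, let the $\Lambda_k$ be independent with $h(\ln\Lambda_k)=h_0$. Any estimates $\hat\Lambda_k$ computed from the whole train satisfy
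$$\langle(\ln\hat\Lambda-\ln\Lambda)^2\rangle\ge e^{2(h_0-H)}/B(\sigma).$$

*Proof*: By independence, $n\mathcal I\ge\sum_kI(\Lambda_k;\hat\Lambda_k)$. The Gaussian maximum entropy bound and Jensen's inequality then give $\mathcal I\ge h_0-\frac12\ln(2\pi e\langle(\ln\hat\Lambda-\ln\Lambda)^2\rangle)$. Apply Theorem 2. ∎

Now let both budgets vary. The energy per pulse is $\mathcal E:=\langle\mathcal C(T)\rangle+\vartheta\Sigma$, assumed finite. Since Φ decreases from ∞ to 0, there is a unique $\beta_*>0$ with
$$\Phi(\beta_*)^2=8\pi e^2\beta_*\vartheta.\tag{9}$$

*Theorem 3 (bits/J).* Fix $\mathcal C$ and let $\vartheta\to0$. Over all neurons, inputs and $n$ that obey *A0–A2*,
$$\sup\frac{\mathcal I}{\mathcal E}=\beta_*\big(1+O(\vartheta\ln(1/\vartheta))\big)\quad\text{nats per joule}.$$
The ladder neuron with $\sigma=1/(2\beta_*\vartheta)$ and independent inputs $1/\Lambda\sim q_{\beta_*}$ attains this value within the stated error.

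*Proof*: Laplace's method gives $\ln\Phi(\beta)=-\beta\mathcal C_{\min}+O(\ln\beta)$ for large β. Hence $\beta_*\sim\ln(1/\vartheta)/(2\mathcal C_{\min})$, and $\varepsilon:=\beta_*\vartheta\to0$. By (7) and (9),
$$\beta_*\mathcal E-\mathcal I=\mathcal D_{\beta_*}+G+\varepsilon\Sigma-\tfrac12\ln(4e\varepsilon B(\Sigma)),\qquad G:=\bar h-\tfrac12\ln\frac{2\pi e}{B(\Sigma)}.$$
Theorem 1(i) says that $G\ge0$.

For $\varepsilon\le1$ we have $\ln(1+\Sigma)\le\ln(1/\varepsilon)+\varepsilon\Sigma$. It follows that
$$4\varepsilon B(\Sigma)\le(1+2\varepsilon)y,\qquad y:=2\varepsilon\Sigma+4\varepsilon(4+\ln(1/\varepsilon)).$$
Substituting,
$$\beta_*\mathcal E-\mathcal I\ \ge\ \mathcal D_{\beta_*}+G+\tfrac12(y-1-\ln y)-\varepsilon\big(9+2\ln(1/\varepsilon)\big).\tag{10}$$
The first three terms on the right are nonnegative, and $\mathcal E\ge\mathcal C_{\min}$. Therefore
$$\frac{\mathcal I}{\mathcal E}\le\beta_*\Big(1+\frac{\vartheta}{\mathcal C_{\min}}\big(9+2\ln(1/\varepsilon)\big)\Big).$$

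For the ladder, use (8) with $\beta'=\beta_*$ and $\sigma=1/(2\varepsilon)$. Together with (9), it gives
$$\mathcal I\ge\beta_*E_{q_{\beta_*}}\mathcal C+\tfrac12-O(\varepsilon),\qquad \beta_*\mathcal E\le\beta_*E_{q_{\beta_*}}\mathcal C+\tfrac12+O(\beta_*\varepsilon).$$
Thus $\beta_*\mathcal E-\mathcal I\le O(\beta_*\varepsilon)$, and so $\mathcal I/\mathcal E\ge\beta_*(1-O(\varepsilon))$. ∎

*Theorem 4 (the form of an optimal neuron).* Fix $\mathcal C$. Consider any sequence of neurons, inputs and train lengths obeying *A0–A2* along which $\vartheta\to0$ and $\beta_*\mathcal E-\mathcal I\to0$. (The ladder neurons of Theorem 3 form such a sequence.) Then:

(i) The output approaches independent GIG intervals, in the sense that $\mathcal D_{\beta_*}\to0$.

(ii) The fraction of energy dissipated below threshold satisfies $\vartheta\Sigma/\mathcal E\sim1/(2\mathcal I)$.

(iii) Let $d_k$ be the total variation distance from $f_k$ to the family of IG laws with squared coefficient of variation $2/\Sigma$. Then $\langle d\rangle\to0$.

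*Proof*: Each nonnegative term in (10) must tend to zero. The first gives (i). The third gives $y\to1$, i.e., $2\beta_*\vartheta\Sigma\to1$. Also $\mathcal I\sim\beta_*\mathcal E$, because $\beta_*\mathcal E\to\infty$. These two facts give (ii). Part (iii) follows from $G\to0$ and $\Sigma\to\infty$; see APPENDIX B. ∎

Finally, we return to the setting of [1], where the input range is bounded and no timing cost is imposed.

*Theorem 5 (bounded input range).* Fix $\Delta=\ln(\lambda_{\max}/\lambda_{\min})\in(0,\infty)$. Take the supremum over single IPIs of synapse-driven neurons obeying *A0–A2* with $\Sigma\le\sigma$, and over all priors on $[\lambda_{\min},\lambda_{\max}]$. As $\sigma\to\infty$,
$$\sup I(\Lambda;T)=\ln\Delta+\frac12\ln\frac{\sigma}{4\pi e}+O(\sigma^{-1/3}).$$
The ladder neuron with the prior $p(\lambda)=1/(\lambda\Delta)$ attains this value within the stated error.

*Proof*: Write $\ln T=Y-\ln\Lambda$ with $Y$ independent of Λ. For the ladder and the stated prior, $I\ge\ln\Delta-h(Y)$. Lemma 3 then gives the lower bound.

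For the upper bound, Theorem 1(iii) shows that $Y$ has Fisher information at most $B(\sigma)$. Let $N$ be independent of $(Y,\Lambda)$, with density $(2/a)\cos^2(\pi u/a)$ on $|u|\le a/2$. Its Fisher information is $4\pi^2/a^2$.

Give the recipient $Y+N$, which is independent of Λ and so cannot lower the information. Given $Y+N$, the variable $\ln T$ lies in an interval of length $\Delta+a$. The conditional score of $Y$ is the difference of the scores of $Y$ and $N$, so its mean square is at most $B(\sigma)+4\pi^2/a^2$. By Stam's and Jensen's inequalities,
$$I(\Lambda;T)\le h(\ln T\mid Y+N)-h(Y\mid Y+N)\le\ln(\Delta+a)+\frac12\ln\frac{B(\sigma)+4\pi^2/a^2}{2\pi e}.$$
Take $a=\sigma^{-1/3}$. ∎

## VII. SUMMARY AND CONCLUSIONS

Within *A0–A2*, dissipation sets a floor on the entropy of a neuron's timing noise. At large dissipation, no choice of leak, gating, adaptation or feedback improves on linear integration with a full reset by more than a vanishing amount per pulse.

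For an engineer, (9) gives the best nats per joule when thermal energy is small against the cost of a pulse. For a biological spike that ratio is about $10^{-9}$ [10]. Theorem 4 shows that, in this limit, a likelihood of the kind inferred in [1] is a consequence of optimality.

For a biologist, Theorem 1(iii) applies to a stationary neuron at fixed input when started from its stationary post-pulse law. The Fisher information or log-entropy of its IPI density then gives a lower bound on its subthreshold dissipation, even when that density has several peaks. Nothing here asserts that real neurons operate near the thermal limit.

## VIII. REMARKS

*A. Earlier work and sources of the ideas*

The closest results are the variance bounds of Pal, Reuveni and Rahav [8], whose model of reversible internal transitions and a one-way exit we adopt, and of Pietzonka and Coghi [10]. Since the squared coefficient of variation is at least $1/J$, Theorem 1(iii) recovers the leading term of such bounds. They do not in turn bound $J$ or $\bar h$. The weakly biased walk is the familiar optimizer of the variance relation [6].

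The idea that dissipation bounds the response to a change of time scale appears in [13] and, as a bound on temporal Fisher information, in [14]. Lemma 1 is an analogue for a process conditioned on its hitting time. Those works, like [8], use the entropy production of a transient ensemble, which can exceed Σ by an unbounded amount. Lemma 2 is what lets us avoid that quantity.

The path reversal in Lemma 2 is the standard one behind fluctuation theorems [15]. The comparison of stored information in Theorem 1 resembles the one in [16]. Maximum entropy output laws for particular neurons appear in [3,4], and small-noise formulas linking Fisher and mutual information appear in [17]. Freitas, Harunari and Esposito [18] bound the dissipation of a different class of channels by the information transmitted.

*B. Inputs that vary within an IPI*

For a synapse-driven neuron, the holding requirement in *A2* can be dropped. Let the input be any function of time with values in $[\lambda_{\min},\lambda_{\max}]$, determined by $M$ and the earlier pulses.

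The integrals $U_k$ of the input over the IPIs are the IPIs of the same neuron at unit input. They are independent of $M$, and Σ is unchanged when π weights time by the current speed. Given $\mathcal F_{k-1}$, the variable $U_k$ is an increasing function of $T_k$ with $d\ln U_k/d\ln T_k\le e^\Delta$.

By the change-of-variables formula, Theorem 1(i) and the upper bound of Theorem 2 therefore hold with a loss of at most Δ nats per pulse.

*C. Limits of the results*

The optima are determined asymptotically. We have not found the exact optimum at small Σ, and we do not know whether the logarithm in $B$ is needed.

Theorem 4(iii) does not separate the IG law from other asymptotically Gaussian laws, such as a gamma law of the same mean and variance.

One-way silent transitions, including a silent reversal of a pulse transition, are excluded by *A1*. Inertial and quantum-coherent devices are also outside the model; these can violate even the variance relation (see [10]).

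## IX. APPENDIX

*A. Proof of Lemma 3*

Let $\tau=mU$ be the IPI at unit speed. Every edge has net crossing number one, and $w_{x,x+1}-w_{x+1,x}=r_{m1}=1$. Working down from state $m$ gives $\pi_x=1$ for all $x$. Hence $E\tau=m$ and $\Sigma=(m-1)A=\sigma$.

Let $b_x$ be the mean time to a pulse from $x$. The equation $Lb=-\mathbf 1$ gives $b_x-b_{x+1}=1-e^{-Ax}$. Since $b_1=m$,
$$b_x\le m-x+1+\frac1{e^A-1}\le m-x+1+\frac1A .$$
Now $E\tau^2=2\sum_x\pi_xb_x\le m^2+m+2m/A$. Therefore
$$v:=\operatorname{Var}U\le\frac2\sigma+\frac1{\sigma^2}<1 .$$

The passage time of a birth–death chain from its lowest state is a sum of independent exponential variables [19]. Let $\theta_i$ be their means for $U$, so that $\sum\theta_i=1$ and $\sum\theta_i^2=v$.

The function $\theta\mapsto\theta^{-1}\ln(1+s\theta)=\int_0^s(1+u\theta)^{-1}du$ is convex. Jensen's inequality with weights $\theta_i$ gives $\sum_i\ln(1+s\theta_i)\ge v^{-1}\ln(1+sv)$. Hence
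$$1\le E[1/U]=\int_0^\infty\prod_i(1+s\theta_i)^{-1}ds\le\int_0^\infty(1+sv)^{-1/v}ds=\frac1{1-v}.$$
It follows that $0\le-E\ln U\le-\ln(1-v)$. Finally,
$$h(\ln U)=h(U)-E\ln U\le\tfrac12\ln(2\pi ev)-\ln(1-v)\le\tfrac12\ln\frac{4\pi e}\sigma+O(1/\sigma).\qquad∎$$

*B. Proof of Theorem 4(iii)*

We use Corollary 1.2 of Dolbeault, Esteban, Figalli, Frank and Loss [20]. With $d\Gamma=e^{-\pi x^2}dx$, it provides a constant $c_0>0$ such that every $u\in H^1(\Gamma)$ of unit $L^2(\Gamma)$ norm satisfies
$$\int|u'|^2d\Gamma-\pi\int u^2\ln u^2\,d\Gamma\ge\pi c_0\inf_{b,c}\int(u-ce^{bx})^2d\Gamma .$$

Let φ be a smooth positive density with finite variance, entropy $h$ and finite Fisher information $J$. Let $\mathcal N_{b,P}$ be the normal density with mean $b$ and variance $1/P$. Rescale to $P=2\pi$ and put $u^2=\varphi\, e^{\pi x^2}$. The inequality becomes, for every $P>0$,
$$\frac J{2P}-\frac12+h-\frac12\ln\frac{2\pi e}P\ \ge\ c_0\inf_b\Big[1-\Big(\int\sqrt{\varphi\,\mathcal N_{b,P}}\Big)^2\Big]\ \ge\ c_0\inf_b d_{TV}(\varphi,\mathcal N_{b,P})^2 .$$

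Apply this to the conditional density of $\ln T_k$ with $P=B(\Sigma)$, and average. Since $G\to0$ and $\Sigma\to\infty$, we have $\bar h\to-\infty$. Theorem 1(ii) then gives $\bar J\le B(\Sigma)$ eventually. The averaged left side is thus at most $G$, which tends to zero.

It remains to compare the normal and IG laws. Let $T$ be IG with mean $e^b$ and squared coefficient of variation $2/\Sigma$. The variable $z=\sqrt{\Sigma/2}\,(\ln T-b)$ has density
$$\frac1{\sqrt{2\pi}}\exp\Big(-\frac z{\sqrt{2\Sigma}}-\frac\Sigma2\big(\cosh(z\sqrt{2/\Sigma})-1\big)\Big).$$
This converges pointwise to the standard normal density, and hence in total variation by Scheffé's lemma, uniformly in $b$. Since $B(\Sigma)\sim\Sigma/2$, the triangle inequality gives $\langle d\rangle\to0$. ∎
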